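# The Alignment–Repelling Tradeoff Curve of the Population CLIP Loss: Parallel Spheres and a Critical Gap in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The population CLIP loss is the sum of an alignment term and a repelling term with incompatible minimizers. We study the curve between these extremes: the least loss over all paired laws on the unit sphere of $\mathbb R^d$ with a given paired gap $\Delta$. At temperature $\tau$, we solve this problem exactly when $\Delta>8(1+\sqrt{2/\tau})^2/(d-2)$. Every minimizer then places the modalities uniformly on two parallel spheres, separated by a constant vector orthogonal to both. For fixed $\tau$ and $d\to\infty$, this geometry appears at the sharp threshold $\Delta_c=8/((1+2\tau)d)$. Below the threshold, the mean square of the pair midpoints along the gap direction decreases linearly to zero, to leading order, and we determine the whole curve up to $o(d^{-2})$. For $\tau>4/d$, we also prove a lower bound at every gap, which parallel spheres match after replacing $d$ by $d-1$.

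## 1 Introduction

CLIP (Radford et al., 2021) attracts matched images and captions and repels unmatched ones. Anonymous (2027) showed that these forces have opposite population optima: alignment makes each pair coincide, while repulsion sends the modalities to antipodal points. That work bounds the suboptimality of the aligned uniform law by a constant $\varepsilon_d$ and shows that any better law must have a positive paired gap. It then solves the fixed-gap problem for a different objective, built from pair midpoints.

The fixed-gap problem for CLIP itself is left open. How much repulsion can a given gap buy, and which geometry achieves it? The midpoint objective reduces to a convex energy with a rotation-invariant minimizer. That route is unavailable for CLIP, whose constrained minimizers turn out to break rotational symmetry.

**Contributions.**

- We bound the tradeoff curve at every gap. The upper and lower bounds differ by a shift of one in the dimension when $\tau>4/d$, and by a shift of two at any temperature (Section 3.2).
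- For $\Delta>8(1+\sqrt{2/\tau})^2/(d-2)$, we find the curve and all its minimizers exactly (Section 3.3).
- For fixed $\tau$ and $d\to\infty$, we locate the critical gap at which one dimension collapses, and we describe the transition (Section 3.4).

All proofs appear in the appendices.

## 2 Related Work

**Population optima.** Wang & Isola (2020) identified alignment and uniformity as the optimum of the unimodal loss. Yi et al. (2025, Theorem 1) state that the aligned uniform law is also the unconstrained multimodal optimum, so we claim no novelty for that conclusion. When the two marginals are required to be equal, Zhao et al. (2026) show that the excess loss is at least $\Delta/(2\tau)$, with equality for uniform marginals. They also use midpoint and half-difference coordinates. We allow different marginals, which roughly halves the price of a gap when $\tau d$ is large.

**Geometry of the modality gap.** Liang et al. (2022) documented the gap. Zhang et al. (2023) observed that it is close to a constant vector orthogonal to both modalities. Chowers et al. (2026) derive this geometry from gradient descent, assuming tightly clustered initial embeddings and doubly stochastic softmax matrices. Yi et al. (2025) assume dimensional collapse and deduce a gap, whereas we prescribe the size of the gap and deduce collapse at every global minimizer. Appending opposite constants to the two embeddings is a known construction for the sigmoid loss (Lee et al., 2024; Bangachev et al., 2025). Our contribution is its optimality for CLIP at a fixed gap.

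**Methods.** We use the symmetric dual of entropic optimal transport (Feydy et al., 2019), and pass from it to an energy as in the theory of maximum diversity (Leinster & Meckes, 2016). Our second-variation argument adapts the proof that stable harmonic maps into spheres of dimension at least three are constant (Leung, 1982); see also Markdahl et al. (2018).

## 3 Population Analysis at a Fixed Gap

### 3.1 Preliminaries

Let $d\ge3$ and $\alpha=1/\tau$. A *paired law* $\pi$ is the law of an image–text pair $(x,y)\in\mathbb S^{d-1}\times\mathbb S^{d-1}$. Primes denote an independent copy. The symbol $\mathbb E'$ averages over that copy alone, and $\mathbb E$ averages over everything. The population loss is $\mathcal L=\mathcal L^{\rm align}+\mathcal L^{\rm rep}$, where

$$\mathcal L^{\rm align}=-\alpha\,\mathbb E\,x\cdot y,\qquad \mathcal L^{\rm rep}=\tfrac12\mathbb E\log\mathbb E'e^{\alpha x\cdot y'}+\tfrac12\mathbb E\log\mathbb E'e^{\alpha y\cdot x'}.$$

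Write $p=(x+y)/2$ for the midpoint, $w=(x-y)/2$ for the half-difference, and $\Delta=\mathbb E|x-y|^2$ for the paired gap. Throughout,

$$c=\sqrt{\Delta}/2,\qquad R=\sqrt{1-c^2},\qquad t=\alpha R^2 .$$

Thus $\mathbb E|w|^2=c^2$, $\mathbb E|p|^2=R^2$ and $\mathcal L^{\rm align}=\alpha c^2-t$. Since the gap fixes the alignment term, the tradeoff is described by

$$F_d(\Delta)=\min\{\mathcal L(\pi):\pi\text{ has paired gap }\Delta\},\qquad 0\le\Delta\le4.$$

The minimum exists by weak compactness.

For $\omega$ uniform on $\mathbb S^{n-1}$, define

$$\Phi_n(s)=\mathbb Ee^{s\omega_1},\qquad \ell_n=\log\Phi_n,\qquad \psi_n(s)=\ell_n(s)-s.$$

The aligned uniform law has loss $\psi_d(\alpha)$, and $\varepsilon_d=\ell_d(\alpha)$.

**Definition (Parallel spheres).** Fix a unit vector $\mathbf e$, and let $\omega$ be uniform on the unit sphere of $\mathbf e^\perp$. The corresponding *parallel-sphere law* with gap $\Delta$ is

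$$x=R\omega+c\,\mathbf e,\qquad y=R\omega-c\,\mathbf e.$$

Here $x\cdot y'=R^2\omega\cdot\omega'-c^2$, so the repelling term is $\ell_{d-1}(t)-\alpha c^2$ and the loss is $\psi_{d-1}(t)$.

### 3.2 Bounds at every gap

Let $G_m(t)=\max_{0\le\varrho<1}\{-(1-\varrho)t+\frac m2\log(1-\varrho^2)\}$.

**Theorem 1 (The curve up to a shift of dimension).** *Let $0\le\Delta\le4$.*

1. *For every $\tau>0$, $\;G_d(t)\le F_d(\Delta)\le G_{d-2}(t)$.*
2. *If $\tau>4/d$, then $\;\psi_d(t)\le F_d(\Delta)\le\psi_{d-1}(t)$.*

Up to one dimension, the second item says that imposing a gap has the same effect on the optimal loss as raising the temperature from $\tau$ to $\tau/R^2$. Its lower bound is also the prototype loss of Anonymous (2027), at temperature $2\tau$, of the uniform law on the sphere of radius $R$.

**Corollary 1 (The price of a gap).** *Let $\tau>4/d$. Every paired law satisfies*

$$\mathcal L(\pi)\ \ge\ -\frac1\tau+\varepsilon_d+\frac{\Delta}{4\tau}\Big(1-\frac1{\tau d}\Big).$$

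*Moreover, $\lambda\mathcal L^{\rm align}+\mathcal L^{\rm rep}$ is minimized only by antipodal point masses if $\lambda\le\frac12$, and only by the aligned uniform law if $\lambda\ge\frac12+\frac1{2\tau d}$.*

In this temperature range, no law meets the strict-improvement hypothesis of Anonymous (2027, Theorem 4). The entire passage from collapse to uniformity occurs within a window of weights of width $1/(2\tau d)$.

### 3.3 The exact curve and its minimizers

**Theorem 2 (Optimality of parallel spheres).** *Suppose*

$$\frac{8\,(1+\sqrt{2/\tau})^2}{d-2}<\Delta\le4 .$$

*Then $F_d(\Delta)=\psi_{d-1}(t)$, and the minimizers are exactly the parallel-sphere laws.*

The constraint prescribes only the mean squared length of $x-y$. Optimality forces this vector to be constant, and forces both modalities to have zero variance along it. In particular, the paired gap equals the squared distance between the centroids.

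For $d=512$ and $\tau=0.07$, the theorem covers all $\Delta\ge0.64$. At the gap $\Delta\approx1.39$ that Anonymous (2027) measured for CLIP, it covers all $\tau\ge0.03$. It does not cover that gap at $\tau=0.01$, where Theorem 1 confines $F_d$ to an interval of width about $0.008$.

### 3.4 The critical gap

**Theorem 3 (Sharp transition).** *Fix $\tau>0$ and put*

$$\Delta_c=\frac{8}{(1+2\tau)\,d}.$$

*The following hold as $d\to\infty$, with errors uniform in $\Delta\in[0,4]$.*

1. *The curve satisfies*
$$F_d(\Delta)=\psi_{d-1}(t)-\frac{(1-\Delta/\Delta_c)_+^2+o(1)}{2\tau^2d^2}.$$
2. *For any minimizer, let $\mathbf e$ be the direction of $\mathbb E(x-y)$, chosen arbitrarily if this mean vanishes. Then*
$$d\,\mathbb E(p\cdot\mathbf e)^2=(1-\Delta/\Delta_c)_++o(1).$$
3. *Let $0<\epsilon<1$ and $d\ge d_0(\tau,\epsilon)$. If $\Delta\ge(1+\epsilon)\Delta_c$, the minimizers are exactly the parallel-sphere laws. If $\Delta\le(1-\epsilon)\Delta_c$, the midpoints of every minimizer span $\mathbb R^d$.*

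Thus, at fixed temperature, the order $1/d$ in Theorem 2 cannot be improved.

## 4 Conclusion

At fixed temperature and in high dimension, a paired gap of order $1/d$ already makes two parallel spheres the exact optimum of CLIP. A constant orthogonal gap and the loss of one dimension then follow from the objective and the size of the gap alone.

Like the population problem of Anonymous (2027), ours ranges over all paired laws. The lower bounds therefore apply to any encoders and data, although a given dataset need not permit the optimal law. We have not determined the critical gap when $1/\tau$ grows with $d$.

## References

D. E. Amos. Computation of modified Bessel functions and their ratios. *Mathematics of Computation*, 28, 1974.

Anonymous. Uncovering the alignment and repelling tradeoff in CLIP: A path towards Gaussian geometry. ICLR submission, 2027.

K. Bangachev, G. Bresler, I. Noman, and Y. Polyanskiy. Global minimizers of sigmoid contrastive loss. *NeurIPS*, 2025.

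R. Chowers, O. Naparstek, U. Barzelay, and Y. Weiss. Is the modality gap a bug or a feature? A robustness perspective. arXiv:2603.29080, 2026.

J. Feydy et al. Interpolating between optimal transport and MMD using Sinkhorn divergences. *AISTATS*, 2019.

C. Lee, J. Chang, and J. Sohn. Analysis of using sigmoid loss for contrastive learning. *AISTATS*, 2024.

T. Leinster and M. Meckes. Maximizing diversity in biology and beyond. *Entropy*, 18, 2016.

P.-F. Leung. On the stability of harmonic maps. In *Harmonic Maps*, Lecture Notes in Mathematics 949, 1982.

V. W. Liang et al. Mind the gap: Understanding the modality gap in multi-modal contrastive representation learning. *NeurIPS*, 2022.

J. Markdahl, J. Thunberg, and J. Gonçalves. Almost global consensus on the $n$-sphere. *IEEE Transactions on Automatic Control*, 63, 2018.

A. Radford et al. Learning transferable visual models from natural language supervision. *ICML*, 2021.

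T. Wang and P. Isola. Understanding contrastive representation learning through alignment and uniformity on the hypersphere. *ICML*, 2020.

L. Yi, R. Douady, and C. Chen. Decipher the modality gap in multimodal contrastive learning. arXiv:2510.03268, 2025.

Y. Zhang et al. Diagnosing and rectifying vision models using language. *ICLR*, 2023.

R. Zhao, Y. Chen, J. Zhang, Z. Zou, and T. Che. Shared Gaussianization: What Gaussian regularizers certify about contrastive learning, and what they miss. arXiv:2610.10299, 2026.

## A Theoretical Setting

### A.1 Notation and Bessel bounds

We regard $\pi$ as the law of $z=(p,w)$ on

$$\Omega=\{(p,w):p\perp w,\ |p|^2+|w|^2=1\},$$

and write $\bar p=\mathbb Ep$ and $\bar w=\mathbb Ew$. Set

$$S=p\cdot p'-w\cdot w',\qquad A=w\cdot p'-p\cdot w'.$$

Then $x\cdot y'=S+A$, $y\cdot x'=S-A$ and $|S|\le1$. For a function $f$ on $\Omega$, $f'$ means $f(z')$. Dots denote derivatives, and PSD means positive semidefinite.

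The function $\ell_n$ is convex, and

$$\Phi_n(s)=\sum_{k\ge0}\frac{s^{2k}}{2^kk!\,n(n+2)\cdots(n+2k-2)}.$$

Hence $0<\dot\ell_n(s)<s/n$ for $s>0$. On bounded intervals, $\dot\ell_n(s)=s/n+O(n^{-2})$ and $\ddot\ell_n(s)=1/n+O(n^{-2})$.

The maximizer $\varrho_m(s)$ in the definition of $G_m(s)$ satisfies

$$s=\frac{m\varrho_m}{1-\varrho_m^2},\qquad \varrho_m=\frac{s}{m/2+\sqrt{m^2/4+s^2}},\qquad \dot G_m=\varrho_m-1 .$$

The Bessel-ratio bound of Amos (1974) states that $I_{n/2}(s)/I_{n/2-1}(s)\le\varrho_{n-1}(s)$ for $n\ge2$ and $s>0$. The ratio is $\dot\ell_n(s)$, so integration gives

$$\psi_{d-1}\le G_{d-2}.\tag{1}$$

### A.2 A relaxation of the repelling term

For continuous $\phi:\Omega\to\mathbb R$, define

$$J(\pi,\phi)=\mathbb Ee^{\alpha S-\phi-\phi'}-1+2\mathbb E\phi,\qquad \hat\phi(z)=\log\mathbb E'e^{\alpha S-\phi'}.$$

Put $Z(z)=\mathbb E'e^{\alpha S}$ and $\phi_0=\frac12\log Z$. Let $\mathrm{Var}_z$ denote variance in $z'$ under the density $P=e^{\alpha S}/Z(z)$ with respect to $\pi$.

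**Lemma 1.** *Let $\phi$ and $b$ be continuous, and put $f=e^{b-\phi}$.*

*(a) $J(\pi,\frac12(\phi+\hat\phi))\le\mathbb E\phi+\mathbb E\hat\phi\le J(\pi,\phi)$. Equality on the right requires $\phi=\hat\phi$ on the support of $\pi$.*

*(b) $\mathcal L^{\rm rep}\ge J(\pi,\phi_0)+D$, where $D=\frac12\mathbb E\log(1+\alpha^2\mathrm{Var}_zA)\ge0$.*

*(c) $J(\pi,\phi)\ge2\mathbb Eb+\mathbb E[(e^{\alpha S-b-b'}-1)ff']$. Equality requires $f=1$ almost surely.*

*Proof.* (a) Both $e^{\alpha S-\hat\phi-\phi'}$ and $e^{\alpha S-\phi-\hat\phi'}$ have mean one, so their geometric mean has mean at most one. This is the first inequality. The second follows from $J(\pi,\phi)=\mathbb E[e^{\hat\phi-\phi}-1+2\phi]$ and $e^s\ge1+s$.

(b) Fix $z$, and let $A_1,A_2$ be independent values of $A$ under $P$. Then

$$\mathbb E'e^{\alpha(S+A)}\;\mathbb E'e^{\alpha(S-A)}=Z^2\,\mathbb E_{P\otimes P}\cosh\big(\alpha(A_1-A_2)\big)\ge Z^2(1+\alpha^2\mathrm{Var}_zA).$$

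Thus $\mathcal L^{\rm rep}\ge\mathbb E\log Z+D$. Now apply (a) with $\phi=0$.

(c) The difference between the two sides is

$$(\mathbb Ef)^2-1-2\mathbb E\log f\ \ge\ 2\mathbb E(f-1-\log f)\ \ge\ 0.\qquad\square$$

### A.3 A kernel that couples spheres of different radii

Midpoints have varying lengths. We handle this by convolving the square roots of the exponential kernels that belong to the two radii.

**Lemma 2.** *Let $n\ge2$ and $n>4\alpha$. There is a continuous symmetric kernel $K>0$ on the closed unit ball of $\mathbb R^n$ such that $K-1$ is PSD and, with $T=\alpha|q|^2$ and $T'=\alpha|q'|^2$,*

$$K(q,q')\le\frac{e^{\alpha q\cdot q'}}{\sqrt{\Phi_n(T)\Phi_n(T')}}\exp\frac{(T-T')^2}{4(n-4\sqrt{TT'})}.\tag{2}$$

*If $q$ has constant length and $\mathbb EK(q,q')=1$, then $q$ is uniform on its sphere.*

*Proof.* Let $C_j$ be the reproducing kernel of the spherical harmonics of degree $j$, for the uniform probability measure. The Gegenbauer expansion is

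$$e^{T\omega\cdot\omega'}=\sum_{j\ge0}a_j(T)\,C_j(\omega\cdot\omega'),\qquad a_j(T)=\Gamma(n/2)(2/T)^{n/2-1}I_{j+n/2-1}(T).$$

Here $C_0=1$, $a_0=\Phi_n$, and each $a_j$ is positive and increasing for $T>0$. With $\omega,\omega'$ the directions of $q,q'$, define $K$ by

$$K(q,q')\sqrt{\Phi_n(T)\Phi_n(T')}=\sum_{j\ge0}\sqrt{a_j(T)a_j(T')}\;C_j(\omega\cdot\omega').\tag{3}$$

The series converges uniformly because $|C_j|\le C_j(1)$ and $\sum_ja_j(\alpha)C_j(1)=e^\alpha$. Also $K=1$ when $q$ or $q'$ is zero. Each $C_j$ is PSD, so $K-1$ is PSD. At a constant positive radius, $\mathbb EK=1$ forces every nonconstant harmonic to have mean zero, which gives uniformity.

It remains to prove positivity and (2) when $T\ge T'>0$. Fix $\omega'$ and $T_0=\sqrt{TT'}$, and let $T=T_0e^s$ and $T'=T_0e^{-s}$ vary with $s\ge0$. Put $k_0(\omega)=e^{T_0\omega\cdot\omega'}=e^{\alpha q\cdot q'}$.

For $0<r<1$, let $H_{T,r}$ send a function $k\in C(\mathbb S^{n-1})$ to $\omega\mapsto U(r\omega)$, where $U$ solves the Dirichlet problem $\nabla^2U=T^2U$ in the ball with boundary values $k$. On harmonics of degree $j$, this operator multiplies by $a_j(Tr)/a_j(T)$. By the maximum principle, $0\le H_{T,r}k\le H_{0,r}k$ whenever $k\ge0$.

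The function $W(\xi)=\exp\big(T_0\,\xi\cdot\omega'+T_0(1-|\xi|^2)/2\big)$ equals $k_0$ on the boundary. It is superharmonic, because

$$\nabla^2W/W=T_0^2|\omega'-\xi|^2-nT_0\le T_0(4T_0-n)<0.$$

Therefore $H_{0,r}k_0\le e^{2T_0(1-r)}k_0\le r^{-2T_0}k_0$. It follows that the positivity-preserving operator

$$B_s=\int_0^1H_{T,r}H_{T',r}\,r^{n-1}dr\qquad\text{satisfies}\qquad B_sk_0\le\frac{k_0}{n-4T_0}.\tag{4}$$

Apply Green's identity to the two Dirichlet solutions, with parameters $T$ and $T'$, that share one degree-$j$ harmonic as boundary value. It shows that $(T^2-T'^2)B_s$ has multiplier

$$\frac{T\dot a_j(T)}{a_j(T)}-\frac{T'\dot a_j(T')}{a_j(T')}=\partial_s\log\big(a_j(T)a_j(T')\big).$$

Comparing harmonic components, the right side of (3) is the solution $k_s$ of the linear equation

$$\partial_sk_s=\tfrac12(T^2-T'^2)B_sk_s$$

in $C(\mathbb S^{n-1})$, started at $k_0$. Every term of its Picard series is nonnegative, and (4) bounds these terms successively. Hence

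$$k_0\le k_s\le k_0\exp\int_0^s\frac{T_0^2(e^{2\sigma}-e^{-2\sigma})}{2(n-4T_0)}\,d\sigma=k_0\exp\frac{(T-T')^2}{4(n-4T_0)}.\qquad\square$$

## B Lower Bounds for the CLIP Loss

### B.1 The Gaussian and spherical bounds

**Proposition 1.** *For all $\pi$, $\phi$ and $0\le\varrho<1$,*

$$J(\pi,\phi)+\alpha c^2\ge\varrho t+(1-\varrho)\alpha|\bar p|^2+\tfrac d2\log(1-\varrho^2).$$

*Proof.* Let $\tilde p=p-\bar p$. In $L^2$ of the standard Gaussian measure, the functions $\chi_p(\zeta)=\exp(\sqrt\alpha\,\zeta\cdot\tilde p-\alpha|\tilde p|^2/2)$ have inner products $e^{\alpha\tilde p\cdot\tilde p'}$. The relative density $m$ of $\mathcal N(0,(1+\varrho)I_d)$ satisfies

$$\langle\chi_p,m\rangle=e^{\alpha\varrho|\tilde p|^2/2},\qquad\|m\|^2=(1-\varrho^2)^{-d/2}.$$

Projecting the $\chi_p$ onto $m^\perp$ shows that $K_1-1$ is PSD, where

$$K_1=(1-\varrho^2)^{-d/2}\exp\big(\alpha\tilde p\cdot\tilde p'-\tfrac{\alpha\varrho}2(|\tilde p|^2+|\tilde p'|^2)\big).$$

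Take

$$b=\alpha\bar p\cdot p-\tfrac\alpha2|\bar p|^2+\tfrac{\alpha\varrho}2|\tilde p|^2-\tfrac\alpha2|w|^2+\tfrac d4\log(1-\varrho^2).$$

Then $e^{\alpha S-b-b'}=K_1e^{\alpha|w-w'|^2/2}\ge K_1$. Lemma 1(c) gives $J\ge2\mathbb Eb$, which is the claim. $\square$

**Proposition 2.** *Suppose $p$ lies almost surely in an $n$-dimensional subspace, where $n\ge2$ and $n>4\alpha$. Then, for all $\phi$,*

$$J(\pi,\phi)+\alpha c^2\ge\ell_n(t).$$

*Equality requires that $w$ is constant and that $p$ is uniform on the radius-$R$ sphere of the subspace.*

*Proof.* Apply Lemma 2 with $q=p$. We have $T-T'=\alpha(|w'|^2-|w|^2)$ and

$$\alpha(|w|+|w'|)^2\le4\alpha(1-|p||p'|)<n-4\sqrt{TT'}.$$

So the last exponent in (2) is at most $\frac\alpha4|w-w'|^2$. With $b=\frac12\ell_n(T)-\frac\alpha2|w|^2$, this gives

$$e^{\alpha S-b-b'}\ge Ke^{\alpha|w-w'|^2/4}\ge K.$$

Lemma 1(c) and convexity yield $J+\alpha c^2\ge\mathbb E\ell_n(T)\ge\ell_n(t)$.

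Equality forces $w=w'$ and $f=1$ almost surely, and $\mathbb EK=1$. Then $|p|=R$, and Lemma 2 gives uniformity. $\square$

### B.2 Proofs of Theorem 1 and Corollary 1

By Lemma 1(b), $\mathcal L\ge J(\pi,\phi_0)+\alpha c^2-t$. The lower bounds in Theorem 1 follow from Proposition 1 and from Proposition 2 with $n=d$. The upper bounds follow from the parallel-sphere law and (1).

On $[0,\alpha]$ we have $\dot\psi_d\le-1+\alpha/d$. Since $\alpha-t=\alpha\Delta/4$, the first claim of Corollary 1 follows.

The weighted loss is at least $\ell_d(t)-(2\lambda-1)t+(\lambda-1)\alpha$. This bound is strictly increasing on $[0,\alpha]$ if $\lambda\le\frac12$, and strictly decreasing if $2\lambda-1\ge\alpha/d$. It is attained at $t=0$ by antipodal point masses and at $t=\alpha$ by the aligned uniform law. Proposition 2 excludes other equality cases. $\square$

## C Proof of Theorem 2

Put $N=d-2$. The hypothesis reads

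$$\sqrt N\,c>\sqrt2+2\sqrt\alpha,\tag{5}$$

and it implies $N>4\alpha$. If $c=1$, then $p=0$, and Lemma 1(b) and Proposition 2 finish the proof. Assume $c<1$.

We minimize $J(\pi,\phi)$ over continuous $\phi$ and laws $\pi$ with gap $\Delta$. First-order conditions will show that every pair has a substantial gap. A second variation will then show that all gap vectors point the same way.

**(S1) Existence and first-order conditions.** Given $\phi$, put $\chi=\hat\phi$. Then $\mathbb Ee^{\hat\chi-\phi}=1$, so $\mathbb E\hat\chi\le\mathbb E\phi$ by Jensen's inequality. Lemma 1(a) gives

$$J\big(\pi,\tfrac12(\chi+\hat\chi)\big)\le J(\pi,\phi).$$

Both $\chi$ and $\hat\chi$ are $\alpha$-Lipschitz, so we may restrict to such functions. On this class, $J\to\infty$ as $\|\phi\|_\infty\to\infty$, uniformly in $\pi$. Weak compactness and the Arzelà–Ascoli theorem give a minimizer.

Let $(\pi,\phi)$ be any minimizer. By Lemma 1(a), $\phi=\hat\phi$ on the support of $\pi$. Changing $\phi$ off the support, we may assume this on all of $\Omega$. Then $\gamma=e^{\alpha S-\phi-\phi'}$ satisfies $\mathbb E'\gamma=1$ for every $z$. Comparison with a parallel-sphere law, through Lemma 1(b), gives

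$$2\mathbb E\phi=J(\pi,\phi)\le\ell_{d-1}(t)-\alpha c^2.\tag{6}$$

For any law $\tilde\pi$ with the same gap, the derivative of $J(\cdot,\phi)$ toward $\tilde\pi$ is $2\int\phi\,d(\tilde\pi-\pi)$, and it must be nonnegative. The convex function

$$s\mapsto\min\Big\{\int\phi\,d\tilde\pi:\int|w|^2d\tilde\pi=s\Big\}$$

has a supporting line at $c^2\in(0,1)$. Hence there are constants $\beta,\phi_*$ such that

$$\phi(z)+\tfrac{\alpha\beta}2|w|^2\ge\phi_*\quad\text{on }\Omega,\text{ with equality on the support of }\pi.\tag{7}$$

**(S2) The multiplier satisfies $\beta\le1+\alpha/N$.** Choose a support point $z$ with the largest value $c_1$ of $|w|$. Let $\omega$ be uniform on the unit sphere of an $N$-dimensional subspace orthogonal to $p$ and $w$. For $0<s<c_1$, put

$$\tilde z=\big(p+\sqrt{c_1^2-s^2}\,\omega,\ sw/c_1\big)\in\Omega.$$

For $z'$ in the support,

$$S(\tilde z,z')-S(z,z')\le\sqrt{c_1^2-s^2}\;\omega\cdot p'+c_1(c_1-s).$$

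Use (7), the identity $\phi=\hat\phi$, and $\ell_N(r)\le r^2/(2N)$ to obtain

$$\frac{\alpha\beta}2(c_1^2-s^2)\le\log\mathbb E_\omega e^{\phi(\tilde z)-\phi(z)}\le\frac{\alpha^2(c_1^2-s^2)}{2N}+\alpha c_1(c_1-s).$$

Divide by $\alpha(c_1^2-s^2)/2$ and let $s\uparrow c_1$.

**(S3) The mean midpoint is small.** Take $\varrho=\varrho_N(t)$ in Proposition 1. By (6) and (1),

$$(1-\varrho)\alpha|\bar p|^2\le-\log(1-\varrho^2)\le\frac{\varrho^2}{1-\varrho^2}=\frac{t^2(1-\varrho^2)}{N^2}.$$

Thus $|\bar p|\le\sqrt{2\alpha}/N$.

**(S4) Every pair has a large gap.** Let $z$ be a support point with $|w|\le c$. By (7), by Jensen's inequality applied to $\phi=\hat\phi$, and by $|\bar w|\le c$,

$$\mathbb E\phi+\tfrac{\alpha\beta}2(c^2-|w|^2)=\phi(z)\ge-\alpha|\bar p|-\alpha c|w|-\mathbb E\phi.$$

Insert (6), (S2), (S3) and $\ell_{d-1}(t)\le t^2/(2N)$. This gives

$$(c-|w|)^2\le\frac\alpha N(R^4+c^2)+2|\bar p|\le\frac{\alpha+2\sqrt{2\alpha}}N.$$

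By Cauchy–Schwarz, $\sqrt{\alpha+2\sqrt{2\alpha}}+\sqrt{\alpha+1}\le\sqrt2+2\sqrt\alpha$. Together with (5), this yields

$$N|w|^2>\alpha+1.\tag{8}$$

Support points with $|w|>c$ satisfy (8) directly by (5).

**(S5) All gap vectors have the same direction.** Put $u=w/|w|$ and $h=u'-u$. For an orthonormal basis $\mathbf e_1,\dots,\mathbf e_d$, let $M_i=\mathbf e_iu^\top-u\mathbf e_i^\top$. Deform $\pi$ by

$$(p,w)\mapsto(e^{sM_i}p,\ e^{sM_i}w),$$

and let $S_i(s)$ be the deformed value of $S$.

The deformation preserves $\Omega$ and $|w|$. By (7), we may evaluate $J$ along it using the invariant function $\phi_*-\frac{\alpha\beta}2|w|^2$. It follows that $\mathbb E[\gamma e^{\alpha(S_i(s)-S)}]$ is minimal at $s=0$. Hence

$$\mathbb E\Big[\gamma\sum_i\big(\ddot S_i(0)+\alpha\dot S_i(0)^2\big)\Big]\ge0.\tag{9}$$

For vectors $\xi,\xi'$, the first derivative of $e^{sM_i}\xi\cdot e^{sM_i'}\xi'$ at zero is the $i$th coordinate of $(\xi\xi'^\top-\xi'\xi^\top)h$. This vector has length at most $|\xi||\xi'||h|$. Therefore

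$$\sum_i\dot S_i(0)^2\le(|p||p'|+|w||w'|)^2|h|^2\le|h|^2.$$

The second derivative is $\xi^\top(M_i^2-2M_iM_i'+M_i'^2)\xi'$. Direct multiplication gives $\sum_iM_iM_i'=-Nuu'^\top-(u\cdot u')I$, and so

$$\sum_i(M_i^2-2M_iM_i'+M_i'^2)=-N(uu^\top-2uu'^\top+u'u'^\top)-|h|^2I.$$

Since $p\perp u$ and $p'\perp u'$, we get

$$\sum_i\ddot S_i(0)=-|h|^2\big(N|w||w'|+S\big).$$

Thus (9) implies $\mathbb E[\gamma|h|^2(\alpha+1-N|w||w'|)]\ge0$. The last factor is negative by (8), and $\gamma>0$. So $u$ is constant.

**(S6) Conclusion.** The midpoints lie in $u^\perp$. By (6), equality holds in Proposition 2 with $n=d-1$. Therefore the minimum of $J$ is $\ell_{d-1}(t)-\alpha c^2$, and only parallel-sphere laws attain it. Every law satisfies $\mathcal L^{\rm rep}\ge J(\pi,\phi_0)$, and parallel-sphere laws have $\mathcal L^{\rm rep}$ equal to this minimum. The theorem follows. $\square$

## D Proof of Theorem 3

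Fix $\alpha$ and put $n=d-1$. Theorem 2 proves every claim in its range of gaps, so we may assume $c^2=O(1/d)$. Implied constants depend only on $\alpha$, and all errors are uniform over the laws considered. Note that

$$\Big(\alpha+\frac{\alpha^2}2\Big)c^2=\frac{\alpha^2}{d}\,\frac{\Delta}{\Delta_c}.\tag{10}$$

### D.1 The construction

Let $0\le v\le1/d$, $\theta=\arcsin c$, and $\vartheta=\pm\arcsin\sqrt v$ with a fair random sign. With $\omega$ independent and uniform on the unit sphere of $\mathbf e^\perp$, take

$$x=\cos(\vartheta+\theta)\,\omega+\sin(\vartheta+\theta)\,\mathbf e,\qquad y=\cos(\vartheta-\theta)\,\omega+\sin(\vartheta-\theta)\,\mathbf e.$$

This law has gap $\Delta$. Reflection in $\mathbf e^\perp$ exchanges its marginals, so $\mathcal L^{\rm rep}=\mathbb E\log\mathbb E'e^X$, where

$$X=\alpha\sin(\vartheta+\theta)\sin(\vartheta'-\theta)+\ell_n\big(\alpha\cos(\vartheta+\theta)\cos(\vartheta'-\theta)\big).$$

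The second summand equals

$$\ell_n(t)+\frac{\alpha^2}{2d}\big(\cos^2(\vartheta+\theta)\cos^2(\vartheta'-\theta)-R^4\big)+O(d^{-3}),$$

and $\mathbb E\cos^2(\vartheta\pm\theta)=R^2-v+O(d^{-2})$. Hence, up to errors $O(d^{-3})$,

$$\mathbb EX=\ell_n(t)-\alpha c^2(1-v)-\frac{\alpha^2v}d,\qquad \mathbb E\,\mathrm{Var}_{\vartheta'}X=\alpha^2(c^2+v)v.$$

Since $X=O(1/d)$, a second-order cumulant expansion and (10) give

$$\mathcal L-\psi_n(t)=\frac{\alpha^2}d\Big(\frac\Delta{\Delta_c}-1\Big)v+\frac{\alpha^2}2v^2+O(d^{-3}).\tag{11}$$

### D.2 The matching lower bound

Let $\pi$ be any law with gap $\Delta$ and $\mathcal L(\pi)\le\psi_n(t)$. Choose a unit vector $\mathbf e$ with $\bar w=|\bar w|\mathbf e$, and set

$$\delta=w-\bar w,\quad V=\mathbb E|\delta|^2,\quad\eta=p\cdot\mathbf e,\quad v=\mathbb E\eta^2,\quad q=p-\eta\mathbf e,\quad T=\alpha|q|^2.$$

Then $|\bar w|^2+V=c^2=O(1/d)$. Since $p\cdot\delta=-|\bar w|\eta$,

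$$|\delta|\ge|\bar w||\eta|,\qquad V\ge|\bar w|^2v.\tag{12}$$

To obtain exact collapse, we keep every error small relative to $V+v/d$.

**Near independence.** Apply Lemma 1(b,c) with $\phi=\phi_0$ and $b=-\frac\alpha2|w|^2$. Here $f\ge e^{-\alpha}$ and $e^{\alpha S-b-b'}\ge e^{\alpha p\cdot p'}$. Every power of $p\cdot p'$ is PSD, so

$$\frac{\alpha^2}2\|\mathbb E fpp^\top\|_F^2\le\ell_n(t)=O(1/d).$$

Thus $\Lambda:=\|\mathbb Epp^\top\|_{\rm op}=o(1)$.

For every $z$, both $\mathbb E'S^2$ and $\mathbb E'A^2$ are at most $2\Lambda+2c^2=o(1)$. Hence $\phi_0=o(1)$ uniformly. The bounded symmetric kernel $\gamma=e^{\alpha S-\phi_0-\phi_0'}$ satisfies

$$\sup_z\mathbb E'(\gamma-1)^2=o(1),\qquad P=(1+o(1))\gamma.\tag{13}$$

For any bounded scalar or vector function $U$ of $z$, it follows that

$$\mathbb E\big[|\gamma-1|\,|U-U'|^2\big]=o\big(\mathbb E|U-\mathbb EU|^2\big).\tag{14}$$

**Decomposition.** From now on take $b=\frac12\ell_n(T)-\frac\alpha2|w|^2$, so that $f=e^{b-\phi_0}=e^{-\alpha|w|^2/2+o(1)}$. Define

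$$Y_1=\frac\alpha2|w-w'|^2,\qquad Y_2=\frac{(T-T')^2}{4(n-4\alpha)}.$$

Lemma 2, applied in $\mathbf e^\perp$, gives $\gamma e^{Y_2-Y_1}\ge K(q,q')e^{\alpha\eta\eta'}ff'$. Products of PSD kernels are PSD, so

$$\mathbb E\gamma e^{Y_2-Y_1}\ge(\mathbb Ef)^2+\alpha(\mathbb Ef\eta)^2+\frac{\alpha^2}2(\mathbb Ef\eta^2)^2.$$

Also $1-e^{Y_2-Y_1}\ge(1-e^{-Y_1})-(e^{Y_2}-1)$. Lemma 1(b,c) now yields

$$\mathcal L-\psi_n(t)\ge E_1+E_2+E_3+\frac{\alpha^2}2(\mathbb Ef\eta^2)^2,\tag{15}$$

where

$$E_1=\mathbb E\ell_n(T)-\ell_n(t)-\mathbb E\gamma(e^{Y_2}-1),\quad E_2=\mathbb E\gamma(1-e^{-Y_1}),\quad E_3=D+\alpha(\mathbb Ef\eta)^2.$$

**The term $E_1$.** Since $\mathbb ET=t-\alpha v$, the bounds of Section A.1 give

$$\mathbb E\ell_n(T)-\ell_n(t)\ge-\frac{\alpha^2v}n+(1-o(1))\frac{\mathrm{Var}\,T}{2d}.$$

By (14), $\mathbb E\gamma(e^{Y_2}-1)=(1+o(1))\mathrm{Var}\,T/(2d)$. Moreover, $T=\alpha(1-|w|^2-\eta^2)$ has variance $O(V+v)$. Therefore

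$$E_1\ge-\frac{\alpha^2v}d-o(V+v/d).$$

**The term $E_2$.** By (14), $E_2=Q+o(V)$, where $Q=\mathbb E(1-e^{-Y_1})$. We claim that

$$Q\ge\alpha e^{-2\alpha}V\qquad\text{and}\qquad Q\ge\alpha|\bar w|^2v-o(V).\tag{16}$$

The first bound follows from $Y_1\le2\alpha$.

For the second, let $\tilde\delta$ be the projection of $\delta$ onto the ball of radius $d^{-1/4}$. Projection is a contraction, so

$$Q\ge(1-o(1))\,\alpha\big(\mathbb E|\tilde\delta|^2-|\mathbb E\tilde\delta|^2\big).$$

Since $|\tilde\delta-\delta|\le d^{1/4}|\delta|^2$ and $\mathbb E\delta=0$, we have $|\mathbb E\tilde\delta|^2\le d^{1/2}V^2=o(V)$. For large $d$ we have $|\bar w|\le d^{-1/4}$, so (12) gives $|\tilde\delta|\ge|\bar w||\eta|$. This proves (16).

**The term $E_3$.** The variance $\mathrm{Var}_zA$ is $o(1)$ uniformly, so $D=(1+o(1))\frac{\alpha^2}2\mathbb E\,\mathrm{Var}_zA$. Write

$$A=|\bar w|(\eta'-\eta)+(\delta\cdot p'-p\cdot\delta').$$

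The last parenthesis has mean square at most $4\Lambda V=o(V)$, and $P$ is bounded.

Put $\tilde\eta=\eta-\mathbb E\eta$. By (13), $\mathbb EP\tilde\eta'^2=(1+o(1))\mathrm{Var}\,\eta$. By Cauchy–Schwarz,

$$(\mathbb E'P\tilde\eta')^2=\big(\mathbb E'(P-1)\tilde\eta'\big)^2=o(\mathrm{Var}\,\eta).$$

Using (12), we conclude that $D=\frac{\alpha^2}2|\bar w|^2\,\mathrm{Var}\,\eta+o(V)$.

Finally, $\mathbb E(f-1)^2=o(1)$ gives $(\mathbb E\eta)^2\le2(\mathbb Ef\eta)^2+o(v)$. Because $|\bar w|^2=O(1/d)$, the term $\alpha(\mathbb Ef\eta)^2$ absorbs the contribution of the mean. Hence

$$E_3\ge\frac{\alpha^2}2|\bar w|^2v-o(V+v/d).$$

**Combining the estimates.** Substitution in (15) gives

$$0\ge\mathcal L-\psi_n(t)\ge Q+\frac{\alpha^2}2|\bar w|^2v-\frac{\alpha^2v}d+\frac{\alpha^2}2(\mathbb Ef\eta^2)^2-o(V+v/d).$$

The first bound in (16) now forces $V=O(v/d)$. As $v\le\Lambda=o(1)$, it follows that $|\bar w|^2=c^2-o(1/d)$. Also $f\ge1-o(1)-\alpha|\delta|^2$, so $\mathbb Ef\eta^2\ge(1-o(1))v$. The second bound in (16), together with (10), gives

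$$0\ge\mathcal L-\psi_n(t)\ge\frac{\alpha^2}d\Big(\frac\Delta{\Delta_c}-1-o(1)\Big)v+(1-o(1))\frac{\alpha^2}2v^2.\tag{17}$$

### D.3 Conclusion of the proof

Every minimizer satisfies (17), and so has $v=O(1/d)$. Put $\kappa=(1-\Delta/\Delta_c)_+$. Then (17) implies

$$\frac{2d^2}{\alpha^2}\big(F_d(\Delta)-\psi_n(t)\big)\ge(dv-\kappa)^2-\kappa^2-o(1).$$

The construction (11), with its parameter set to $\kappa/d$, bounds the left side above by $-\kappa^2+o(1)$. This proves items 1 and 2.

If $\Delta\ge(1+\epsilon)\Delta_c$ and $d$ is large, (17) forces $v=0$. The midpoints then lie in $\mathbf e^\perp$, and Lemma 1(b) and Proposition 2 identify the minimizer as a parallel-sphere law.

If $\Delta\le(1-\epsilon)\Delta_c$ and $d$ is large, item 1 gives $F_d(\Delta)<\psi_{d-1}(t)$. By the same two results, no hyperplane through the origin contains the midpoints of a minimizer. This proves item 3. $\square$
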